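# GT-SAGA: How much data linear speedup needs, and where the data should sit

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we ask how large the local batches must be for GT-SAGA to converge at a network-independent rate, and whether it matters which nodes hold them. We consider smooth, possibly non-convex, losses with a strongly convex average of condition number $\kappa$. We first prove a linear rate that is proportional to $1/\kappa$ in the ill-conditioned regime and has no penalty for unbalanced data. We then prove a lower bound for every constant step-size. For large batches, the two bounds agree up to universal constants on complete graphs, rings, tori and stars, and on rapidly mixing directed graphs with well-spread data. The largest batch must be of order $\kappa^2$ times a network factor governed by effective resistance. With balanced data, this factor is $1$ on the complete graph, $\sqrt{\ln n}$ on the torus, and $\sqrt n$ on the ring of $n$ nodes. With one large batch on a star, it is $1/n$ if the batch is at the hub and $1/\sqrt n$ if it is at a leaf.**

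***Index Terms*—Decentralized optimization, variance reduction, gradient tracking, lower bounds, effective resistance.**

## I. Introduction

Data collected by a network of devices is rarely spread evenly, and the devices are rarely equally well connected. Guarantees for decentralized training usually describe these two features separately, by the extreme batch sizes and by a spectral gap. They are therefore unchanged when a large batch is moved from the center of the network to its edge.

We study this issue for **GT-SAGA**, due to Xin, Li, Kar, and Khan [1], [2], which combines the **SAGA** estimator [3] with gradient tracking [4], [5]. Their analysis requires only the global objective to be strongly convex. It gives $\epsilon$-accuracy in

$$\mathcal O\Big(\max\Big\{M,\ \frac Mm\frac{\kappa^2}{(1-\lambda)^2}\Big\}\ln\frac1\epsilon\Big)\tag{1}$$

iterations, where $M$ and $m$ are the largest and smallest batch sizes and $1-\lambda$ is the spectral gap. In the big-data regime, where the first term dominates, the rate is independent of the network. For balanced data it then gives a linear speedup over centralized **SAGA**.

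In this paper, we ask where this regime really begins, and whether the answer depends on the placement of the data. We show that, for large batches on many networks, the exact worst-case complexity factor is $M+\kappa\sqrt{\Lambda_1}$. Here $\Lambda_1$ weighs each batch by the disagreement that noise at its node creates. In particular, the ratio $M/m$ in (1) is unnecessary. In contrast, with balanced data, order $\kappa^2$ samples per node are necessary even on the complete graph, however many nodes average their gradients. The reason is that non-convex local losses can convert zero-mean disagreement into a persistent drift.

Existing results do not determine this threshold. For a variant of **GT-SAGA** with balanced data, [6] obtains under the Polyak-Łojasiewicz condition a bound containing $M^{2/3}\kappa^{4/3}n^{-1/3}$, which is $\mathcal O(M)$ only when $M\gtrsim\kappa^4/n$. For sums of non-convex functions, the factor $M+\kappa\sqrt M$ is known for centralized **SVRG** [7] and for a decentralized version with repeated gossip [8]; both papers also give accelerated methods. Faster rates are available when every loss is convex [9]. For gradient noise of fixed variance, [10], [11] replace the spectral gap by averages over the spectrum, and [11] gives matching lower bounds on particular networks. The location of minority-class data is studied in [12] through stationary averaging weights, which are uniform in our setting.

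Our upper bound uses three known ideas: exponentially weighted norms [4], the unrolled tracking recursion [11], [13], and the use of global convexity to control the distance to a past iterate [7]. To our knowledge, the lower-bound construction is new.

Section II formulates the problem and Section III states the results. Sections IV and V prove the upper and lower bounds. Section VI evaluates them on specific networks, and Section VII concludes.

## II. Problem Formulation

A network of $n\ge2$ nodes solves

$$\text{P1:}\qquad\min_{\mathbf x\in\mathbb R^p}F(\mathbf x)\triangleq\frac1n\sum_{i=1}^nf_i(\mathbf x),\qquad f_i\triangleq\frac1{m_i}\sum_{s=1}^{m_i}f_{i,s}.$$

We write $\mathbf m=(m_i)$, $M=\max_im_i$, $\overline m=\frac1n\sum_im_i$, and $J=\frac1n\mathbf 1\mathbf 1^\top$.

**Assumption 1.** *The weight matrix $W$ is doubly stochastic and $\lambda\triangleq\|W-J\|_2<1$.*

**Assumption 2.** *$F$ is $\mu$-strongly convex, with minimizer $\mathbf x^*$.*

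**Assumption 3.** *Every $\nabla f_{i,s}$ is $L$-Lipschitz.*

This is the setting of [1]. The matrix $W$ need not be symmetric, and the $f_i$ need not be convex. We put $\kappa=L/\mu$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve only universal constants.

## III. GT-SAGA: Algorithm and Main Results

### A. GT-SAGA

Node $i$ starts from an arbitrary $\mathbf x_i^0$ and table points $\mathbf z_{i,s}^0=\mathbf x_i^0$. At time $k$, it draws $s_i^k$ uniformly and independently, and forms

$$\mathbf g_i^k=\nabla f_{i,s_i^k}(\mathbf x_i^k)-\nabla f_{i,s_i^k}(\mathbf z^k_{i,s_i^k})+\frac1{m_i}\sum_s\nabla f_{i,s}(\mathbf z_{i,s}^k).$$

It then replaces the drawn table point by $\mathbf x_i^k$. In stacked form, with $\mathbf y^{-1}=\mathbf g^{-1}=\mathbf 0$,

$$\mathbf y^k=W\mathbf y^{k-1}+\mathbf g^k-\mathbf g^{k-1},\qquad\mathbf x^{k+1}=W\mathbf x^k-\alpha\mathbf y^k.$$

A bar denotes a network average and a tilde the deviation from it. Unrolling the recursion gives

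$$\overline{\mathbf x}^{k+1}=\overline{\mathbf x}^k-\alpha\overline{\mathbf g}^k,\qquad\widetilde{\mathbf x}^k=W^k\widetilde{\mathbf x}^0-\alpha\sum_{t=1}^kK_t\mathbf g^{k-t},\tag{2}$$

where $K_1=I-J$ and $K_t=tW^{t-1}-(t-1)W^{t-2}-J$ for $t\ge2$.

For $q\in\{1,2\}$, let $|\mathbf a|_q=(\frac1n\sum_i|a_i|^q)^{1/q}$, with induced matrix norm $\|\cdot\|_q$. Let $\Gamma_q$ be the least $\Gamma\ge1$ such that $\sum_te^{t/\Gamma}\|K_t\|_q\le\Gamma$. The bounds $\|W^t-J\|_2\le\lambda^t$ and $\|W^t-J\|_1\le\min\{2,\sqrt n\lambda^t\}$ give

$$\Gamma_2\lesssim(1-\lambda)^{-2},\qquad\Gamma_1\lesssim(1-\lambda)^{-2}\ln^2n.$$

Independent noise of size $a_j$ at each node $j$ creates disagreement proportional to

$$N_q(\mathbf a)\triangleq\bigg(\frac1n\sum_i\Big(\sum_{j,t}a_j^2K_t(i,j)^2\Big)^{q/2}\bigg)^{1/q}.$$

Our main parameter is $\Lambda_q\triangleq N_q(\widehat{\mathbf m})$, where

$$\widehat m_j\triangleq\max\{m_j,\sqrt{m_j\nu}\}\le M,\qquad\nu\triangleq\frac1n\Big(\sum_jm_j^2\Big)^{1/2}.$$

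Note that $\widehat m_j=m_j$ whenever $m_j\ge M/\sqrt n$. The diagonal of $K_1$ gives $\nu\le\overline m\le2\Lambda_q$.

For the lower bound, we discard small entries of $K_t$. Let $\vartheta_j\ge1/n$ be the $\lceil n/2\rceil$-th smallest of the $n$ numbers $\max_t|K_t(i,j)|$, and let $C_0=25000$. Define $N_0$ as $N_1$, keeping only the entries with $|K_t(i,j)|\ge C_0\vartheta_j$, and put

$$\Lambda_0\triangleq N_0(\mathbf m)+M/n^2.$$

Each of $N_0,N_1,N_2$ is a seminorm that is monotone on non-negative vectors.

### B. Main results

Let $E_k=\frac1n\sum_i\mathbb E\|\mathbf x_i^k-\mathbf x^*\|^2$. Given $(W,\mathbf m,L,\mu)$, the *complexity factor* $\mathcal T$ is the infimum of all $T$ for which some step-size gives $\sup_ke^{k/T}E_k<\infty$ for every dimension, admissible problem, and initial point. It is the best possible coefficient of $\ln\frac1\epsilon$ in (1).

**Theorem 1.** *Let Assumptions 1–3 hold and let $q\in\{1,2\}$. There is a universal $c_0>0$ such that, if*

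$$0<\alpha\le\min\bigg\{\frac1{\mu M},\ \frac{c_0}{L\big(\Gamma_q+\Gamma_q^{1/2}\nu^{1/3}+\Lambda_q^{1/2}\big)}\bigg\},$$

*then $E_k\lesssim(n/\alpha\mu)^2(1+\alpha\mu/8)^{-k}\Delta$, where $\Delta=E_0+\frac1{nL^2}\sum_i\|\nabla f_i(\mathbf x^*)\|^2$. Hence*

$$\mathcal T\lesssim M+\kappa\big(\Gamma_q+\Gamma_q^{1/2}\nu^{1/3}+\Lambda_q^{1/2}\big).$$

**Theorem 2.** *For every $W$ there is $M_0(W)$ such that, for all $\kappa\ge5$ and all $\mathbf m$ with $M\ge M_0(W)$,*

$$M+\kappa\sqrt{\Lambda_0}\ \lesssim\ \mathcal T\ \lesssim\ M+\kappa\sqrt{\Lambda_1}.$$

**Corollary 1.** *In the setting of Theorem 2, $\mathcal T\asymp M+\kappa\sqrt{\Lambda_1}$ in each of the following cases.*

*(a) $W$ and $\mathbf m$ satisfy $\sum_im_i\ge C\,\Gamma_1^2M$.*

*(b) $W=J$ and $\mathbf m$ is arbitrary. Here $\Lambda_1\asymp\overline m$.*

*(c) The data is balanced, and $W$ is the ring with weights $(\frac14,\frac12,\frac14)$ or the torus given by the Kronecker square of such a ring. Here $\Lambda_1\asymp M\sqrt n$ and $M\sqrt{\ln n}$, respectively.*

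*(d) $W$ is the star with edge weights $1/n$, and either the data is balanced or all nodes but one hold at most $M/n^2$ samples. Here $\Lambda_1\asymp M\sqrt n$ for balanced data, $M/\sqrt n$ if the large batch is at a leaf, and $M/n$ if it is at the hub.*

We make five remarks.

(i) *Imbalance carries no penalty.* Since $\Lambda_2\lesssim M(1-\lambda)^{-3/2}$, Theorem 1 and Young's inequality give

$$\mathcal T\lesssim M+\frac{\kappa}{(1-\lambda)^2}+\frac{\kappa\sqrt M}{(1-\lambda)^{3/4}}$$

for all parameters. This is never worse than (1), up to a constant.

(ii) *The network enters through effective resistance.* Let $R_j=\sum_{i,t}K_t(i,j)^2$. If $W$ is symmetric and positive semi-definite, then $R_j\asymp[(I-W)^\dagger]_{jj}$; see Section VI. This is the effective resistance between node $j$ and the uniform distribution. We have $\Lambda_2^2=\frac1n\sum_j\widehat m_j^2R_j$, and $\Lambda_1=\frac Mn\sum_j\sqrt{R_j}$ for balanced data.

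(iii) *The big-data threshold.* In Corollary 1, $\mathcal T\lesssim M$ holds exactly when $M\gtrsim\kappa^2(\Lambda_1/M)$. The ratio $\Lambda_1/M$ depends only on $W$ and on the proportions of the data.

| Network and data | Order of $M$ required by (1) | Exact order |
|---|---|---|
| Complete, balanced | $\kappa^2$ | $\kappa^2$ |
| Torus, balanced | $\kappa^2n^2$ | $\kappa^2\sqrt{\ln n}$ |
| Ring, balanced | $\kappa^2n^4$ | $\kappa^2\sqrt n$ |
| Star, balanced | $\kappa^2n^2$ | $\kappa^2\sqrt n$ |
| Star, $M$ at a leaf, $M/n^2$ elsewhere | $\kappa^2n^4$ | $\kappa^2/\sqrt n$ |
| Star, $M$ at the hub, $M/n^2$ elsewhere | $\kappa^2n^4$ | $\kappa^2/n$ |

(iv) *Placement matters.* The last two rows have the same $W$ and the same batch sizes. No bound that ignores which node holds which batch can be sharp for both.

(v) *Scope.* The lower bound concerns this algorithm with a constant step-size. It uses non-convex local losses in high dimension, and we do not optimize $M_0(W)$ or the constants. We do not claim that the bounds match for small batches, or outside the cases of Corollary 1.

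## IV. Convergence Analysis

We bound the noise and the disagreement separately at each node, in a norm over the whole trajectory. Rescale so that $L=1$, and drop the index $q$ from $\Gamma,\Lambda,N$. Put $r=\alpha\mu/8$ and $\omega=1+r$. For $c_0\le\frac12$, we have $\alpha\le\frac12$, $rM\le\frac18$, and $r\Gamma\le1$.

Fix a horizon $H$ and let $[\![\mathbf a]\!]^2=\sum_{k=0}^H\omega^k\mathbb E\|\mathbf a^k\|^2$. All sums over $k$ in this section have this range. Write

$$\mathbf g_i^k=\nabla f_i(\overline{\mathbf x}^k)+\mathbf e_i^k+\boldsymbol\xi_i^k,\qquad\mathbf e_i^k=\nabla f_i(\mathbf x_i^k)-\nabla f_i(\overline{\mathbf x}^k).$$

Given the past, the $\boldsymbol\xi_i^k$ are centered and independent across nodes. Define

$$\delta_i=[\![\widetilde{\mathbf x}_i]\!],\quad b=|\boldsymbol\delta|_q,\quad B^2=b^2+\frac{n\Delta}{\alpha^2},\quad\sigma_i=[\![\boldsymbol\xi_i]\!],\quad\overline\sigma=[\![\overline{\boldsymbol\xi}]\!]=\frac1n\Big(\sum_i\sigma_i^2\Big)^{1/2}.$$

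Note that $[\![\overline{\mathbf e}]\!]\le b$. Finally, let $\Phi_k=\mathbb EF(\overline{\mathbf x}^k)-F(\mathbf x^*)$, $D_k=\mathbb E\|\overline{\mathbf x}^k-\mathbf x^*\|^2$, $S=\sum_k\omega^k\Phi_k$, and $P=\Phi_0+rS$.

**Lemma 1.** *We have $P\lesssim\alpha(B^2+r\overline\sigma^2)$, $[\![\overline{\mathbf g}]\!]\lesssim B+\overline\sigma$, and $\omega^HD_{H+1}\lesssim\frac\alpha\mu B^2+\alpha^2\overline\sigma^2$.*

*Proof.* Smoothness gives

$$\Phi_{k+1}\le\Phi_k-\tfrac\alpha4\mathbb E\|\overline{\mathbf g}^k-\overline{\boldsymbol\xi}^k\|^2+\tfrac\alpha2\mathbb E\|\overline{\mathbf e}^k\|^2+\tfrac{\alpha^2}2\mathbb E\|\overline{\boldsymbol\xi}^k\|^2.$$

Since $\sum_k\omega^k(\Phi_k-\Phi_{k+1})\le P$, we get $[\![\overline{\mathbf g}]\!]^2\le4P/\alpha+2b^2+2\overline\sigma^2$. Strong convexity gives

$$D_{k+1}\le(1-\tfrac{\alpha\mu}2)D_k-2\alpha\Phi_k+\tfrac{2\alpha}\mu\mathbb E\|\overline{\mathbf e}^k\|^2+\alpha^2\mathbb E\|\overline{\mathbf g}^k\|^2.$$

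Sum with weights $\omega^k$ and insert the bound on $[\![\overline{\mathbf g}]\!]$. As $4r\le1$, this yields $\omega^HD_{H+1}+\alpha S\lesssim\frac\alpha\mu B^2+\alpha^2\overline\sigma^2$. All three claims follow, using $\Phi_0\le\Delta\le\alpha B^2$. □

Set $\overline{\mathbf x}^k=\overline{\mathbf x}^0$ for $k<0$, and let $d_t=[\![\overline{\mathbf x}^{\,\cdot}-\overline{\mathbf x}^{\,\cdot-t}]\!]$.

**Lemma 2.** *For $t\ge1$, we have $d_t\lesssim\alpha e^{t/\Gamma}(\Gamma B+\sqrt\Gamma\,\overline\sigma)$.*

*Proof.* For $0\le l<t$, convexity gives

$$\mathbb E\|\overline{\mathbf x}^{k+1}-\overline{\mathbf x}^{k-l}\|^2\le(1+\tfrac1t)\mathbb E\|\overline{\mathbf x}^k-\overline{\mathbf x}^{k-l}\|^2+2\alpha(\Phi_{k-l}-\Phi_k)+t\alpha^2\mathbb E\|\overline{\mathbf e}^k\|^2+\alpha^2\mathbb E\|\overline{\mathbf g}^k\|^2.$$

The function values nearly telescope:

$$\sum_k\omega^k(\Phi_{k-l}-\Phi_k)\le l\omega^l\Phi_0+(\omega^l-1)S\le l\omega^lP.$$

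Therefore

$$\omega^{-l-1}d_{l+1}^2\le(1+\tfrac1t)\omega^{-l}d_l^2+2\alpha tP+t\alpha^2b^2+\alpha^2[\![\overline{\mathbf g}]\!]^2.$$

Iterating from $d_0=0$ and using Lemma 1 gives $d_t^2\lesssim\alpha^2\omega^t\big(t^2B^2+(t+rt^2)\overline\sigma^2\big)$. Now use $r\le1/\Gamma$. □

**Lemma 3.** *For $c_0$ small enough, $\overline\sigma\lesssim(1+\alpha\nu)B$ and $\sigma_j\lesssim\delta_j+\alpha\widehat m_jB$.*

*Proof.* Fix $j$. Let $\overline{\mathbf z}_s^k$ be the network average at the time when $\mathbf z_{j,s}^k$ was recorded. Let $U_k,V_k,A_k$ be the averages over $s$ of

$$\mathbb E\|\overline{\mathbf x}^k-\overline{\mathbf z}_s^k\|^2,\qquad\mathbb E\|\mathbf z_{j,s}^k-\overline{\mathbf z}_s^k\|^2,\qquad\mathbb EF(\overline{\mathbf z}_s^k)-F(\mathbf x^*).$$

By smoothness, $\sigma_j^2\le3\delta_j^2+3\sum_k\omega^k(U_k+V_k)$. The table update gives

$$V_{k+1}=(1-\tfrac1{m_j})V_k+\tfrac1{m_j}\mathbb E\|\widetilde{\mathbf x}_j^k\|^2,\qquad A_{k+1}=(1-\tfrac1{m_j})A_k+\tfrac1{m_j}\Phi_k.$$

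As $rm_j\le\frac18$, we obtain $\sum_k\omega^kV_k\lesssim\delta_j^2+m_jn\Delta$ and $\sum_k\omega^kA_k\lesssim m_j\Phi_0+S$. Consequently,

$$\sum_k\omega^k(A_k-\Phi_k)=m_j\sum_k\omega^k(A_k-A_{k+1})\lesssim m_jP.$$

Next,

$$U_{k+1}=(1-\tfrac1{m_j})U_k+\alpha^2\mathbb E\|\overline{\mathbf g}^k\|^2-\frac{2\alpha}{m_j}\mathbb E\sum_{s\ne s_j^k}\langle\overline{\mathbf g}^k,\overline{\mathbf x}^k-\overline{\mathbf z}_s^k\rangle.$$

We split $\overline{\mathbf g}^k$ in the last term into three parts.

- By convexity, $\nabla F(\overline{\mathbf x}^k)$ contributes at most $2\alpha(1-1/m_j)(A_k-\Phi_k)$.
- The error $\overline{\mathbf e}^k$ contributes at most $U_k/(4m_j)+4m_j\alpha^2\mathbb E\|\overline{\mathbf e}^k\|^2$.
- The noise contributes $\frac{2\alpha}{m_j}\mathbb E\langle\overline{\boldsymbol\xi}^k,\overline{\mathbf x}^k-\overline{\mathbf z}^k_{s_j^k}\rangle\le U_k/(4m_j)+4\alpha^2\mathbb E\|\overline{\boldsymbol\xi}^k\|^2$.

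Summing from $U_0=0$ and using Lemma 1 gives $\sum_k\omega^kU_k\lesssim\alpha^2(m_j^2B^2+m_j\overline\sigma^2)$. Hence

$$\sigma_j\lesssim\delta_j+\alpha m_jB+\alpha\sqrt{m_j}\,\overline\sigma.\tag{3}$$

It follows that $\overline\sigma\lesssim b+\alpha\nu B+\alpha\sqrt{\overline m}\,\overline\sigma$. Since $\alpha^2\nu\le\alpha^2\overline m\le2c_0^2$, the last term is absorbed, and $\overline\sigma\lesssim(1+\alpha\nu)B\lesssim(1+\sqrt\nu)B$. Substituting in (3) finishes the proof. □

### A. Proof of Theorem 1

For $q\in\{1,2\}$, a matrix has the same induced norm on vectors with entries in a Hilbert space. We apply this to the norm $[\![\cdot]\!]$.

We have $\sum_{t\le k+1}K_t=(k+1)(W^k-J)$, and thus $\sum_tK_t=0$. Writing $\nabla\mathbf f(\mathbf x)=(\nabla f_i(\mathbf x))_i$, we can therefore rewrite (2) as

$$\begin{aligned}\widetilde{\mathbf x}^k={}&-\frac1{k+1}\sum_{t>k+1}K_t\widetilde{\mathbf x}^0+\alpha\sum_{t>k}K_t\nabla\mathbf f(\overline{\mathbf x}^0)-\alpha\sum_{t\le k}K_t\mathbf e^{k-t}\\&-\alpha\sum_{t\ge1}K_t\big(\nabla\mathbf f(\overline{\mathbf x}^{k-t})-\nabla\mathbf f(\overline{\mathbf x}^k)\big)-\alpha\sum_{t\le k}K_t\boldsymbol\xi^{k-t}.\end{aligned}$$

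The first two terms contribute at most $C(\Gamma+\alpha\Gamma^{3/2})\sqrt\Delta\lesssim\sqrt\Delta/\alpha$ to $b$. The third contributes at most $\alpha\Gamma b$. By Lemma 2, the fourth contributes at most $C\alpha^2(\Gamma^2B+\Gamma^{3/2}\overline\sigma)$.

By orthogonality, the last term contributes at most $\alpha N^\omega(\boldsymbol\sigma)$, where $N^\omega$ is $N$ with $K_t$ replaced by $\omega^{t/2}K_t$. The triangle inequality over $t$ gives

$$N^\omega(\mathbf a)\le\Gamma|\mathbf a|_q,\qquad N^\omega(\mathbf a)\le N(\mathbf a)+r\Gamma^2|\mathbf a|_q.$$

By Lemma 3 and $rM\le1$, we thus have $N^\omega(\boldsymbol\sigma)\lesssim\Gamma b+\alpha(\Lambda+\Gamma^2)B$. Altogether,

$$b\le C\sqrt\Delta/\alpha+C\big(\alpha\Gamma+\alpha^2\Gamma^2+\alpha^3\Gamma^{3/2}\nu+\alpha^2\Lambda\big)B.$$

For small $c_0$, the coefficient of $B$ is at most $\frac12$. Hence $B^2\lesssim n\Delta/\alpha^2$, uniformly in $H$. Lemma 1 and $\alpha\overline\sigma\lesssim B$ now bound $D_{H+1}$. The disagreement satisfies $\frac{\omega^H}n\sum_i\mathbb E\|\widetilde{\mathbf x}_i^H\|^2\le nb^2$. The theorem follows. □

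## V. Lower Bound

Throughout this section, $m_1=M$ and $\beta\triangleq\max\{1,\alpha\mu M\}$. Auxiliary symbols from Section IV are reused with new meanings. The main step is the following divergence result.

**Proposition 1.** *There is a universal $C_1$ with the following property. Fix $W$ and $A\ge1$, and let $M$ be sufficiently large in terms of $(W,A)$. If*

$$\beta\le A,\qquad\alpha L\sqrt M\le A,\qquad\alpha^2L^2N_0(\mathbf m)\ge C_1\beta,$$

*then $E_k\to\infty$ for some admissible problem and initial point.*

A scalar problem handles the other step-sizes.

**Lemma 4.** *Let $\kappa\ge5$ and $M\ge15$. Suppose that $\alpha$ gives $\sup_ke^{k/T}E_k<\infty$ on all admissible problems. Then $T\ge M/2$, and $T\ge1/(4\alpha\mu)$ if $\alpha\mu\le\frac12$. If $\min\{M,\kappa\}$ is large in terms of $W$, then also $\alpha^2L^2M/n^2\le C_2\beta$ for a universal $C_2$.*

*Proof.* Take $p=1$, $x_i^0=1$, and $f_{i,s}=\mu x^2/2$ for $i\ne1$. Let $f_{1,s}=h_sx^2/2$ and $l=\lfloor M/4\rfloor$. Give $l$ of the $h_s$ each of the two values $\mu M/(2l)\pm L/2$, and set the rest to zero. Then every $f_i$ equals $\mu x^2/2$, and $\overline h\triangleq\frac1M\sum_s|h_s|\ge L/5$. The identity $\mathbb E\overline x^k=(1-\alpha\mu)^k$ gives the second claim.

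Let $U_k=\frac1M\sum_sh_s^2\,\mathbb E(x_1^k-z_{1,s}^k)^2$ and $\xi_i^k=g_i^k-\mu x_i^k$. At least half of the $h_s$ vanish, so

$$\mathbb E(x_1^{k+1})^2\ge\alpha^2\mathbb E(\xi_1^k)^2\ge\alpha^2U_k/2.$$

Hence $U_k$ decays like $e^{-k/T}$, and so does $\mathbb E(z_{1,s}^k)^2$ when $h_s\ne0$. The latter is at least $(1-1/M)^k$, which gives the first claim.

For the last claim, extend the iterates and tables constantly to $k<0$. The variable $Z^k=\frac1M\sum_s|h_s|z_{1,s}^k$ satisfies $\mathbb E(\overline hx_1^k-Z^k)^2\le U_k$ and $\mathbb E(Z^{k+1}-Z^k)^2=U_k/M^2$. By the triangle inequality,

$$\overline h^2\sum_{k\in\mathbb Z}\mathbb E(x_1^{k+M}-x_1^k)^2\le9\sum_kU_k.$$

By linearity, $\mathbf x^k=\mathbb E\mathbf x^k-\alpha\sum_tG_t\boldsymbol\xi^{k-t}$ for deterministic matrices $G_t$, with $G_1=I$. By orthogonality, the left side above is at least $\frac12\overline h^2\alpha^2\sum_{t\le M}G_t(1,1)^2\sum_kU_k$. Since $0<\sum_kU_k<\infty$,

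$$\alpha^2L^2\sum_{t\le M}G_t(1,1)^2\le450.$$

In particular, $\alpha\mu\le22/\kappa$. By (2), $G_t-(1-\alpha\mu)^{t-1}J$ has generating function $(I+\alpha\mu K)^{-1}K$, where $K$ is that of $(K_t)$. For large $\kappa$, the norms of these matrices sum to at most $2\Gamma_2$. Since $M/\beta\ge\min\{M,\kappa/22\}$ is large, $\sum_{t\le M}G_t(1,1)^2\gtrsim M/(\beta n^2)$. □

### A. Proof of Theorem 2

The upper bound follows from Theorem 1, because $\nu\le2\Lambda_1$ and $\Lambda_1\ge M/(2n)$ is large.

For the lower bound, let $\alpha$ achieve a finite $T$. As $T\ge M/2$, we may assume $\kappa\sqrt{\Lambda_0}\ge M$. Since $\Lambda_0\le M(N_0(\mathbf 1)+1)$, the ratio $\sqrt M/\kappa$ is then bounded in terms of $W$.

Put $C_3=1+C_1+C_2$. If $\alpha L\sqrt{\Lambda_0}\le C_3$, then $\alpha\mu\le C_3/M\le\frac12$, and Lemma 4 gives $T\gtrsim\kappa\sqrt{\Lambda_0}$.

Otherwise $\alpha^2L^2\Lambda_0\ge C_3\beta$, because also $\alpha L\sqrt{\Lambda_0}\ge\alpha\mu M$. Lemma 4 then gives $\alpha^2L^2N_0(\mathbf m)\ge C_1\beta$ and

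$$(\alpha L\sqrt M)^2\le C_2n^2\beta\le C_2n^2\big(1+\alpha L\sqrt M\cdot\sqrt M/\kappa\big).$$

Thus $\alpha L\sqrt M$ and $\beta$ are bounded in terms of $W$. Proposition 1 applies and contradicts $T<\infty$. □

### B. A divergent problem

The variable has three parts: a scalar $v$, a vector $\mathbf u$ of *marks*, and a vector $\mathbf c$ of *clocks*. When $v$ moves, the tables become stale, and each draw displaces the coordinates attached to the drawn sample. A fresh mark is larger at some nodes than at others. This lets functions $h_i$ with $\sum_ih_i=0$ exert a nonzero average force. The force keeps $v$ ahead of a *wall*, whose position counts the displaced clocks. The wall advances, so $v$ keeps moving.

**Parameters.** Rescale so that $L$ equals the universal constant $L_0$ of Lemma 5 below. Put $\varepsilon=M^{-1/2}$ and $\theta_j=m_j/M$. From here to the end of the section, $O$, $o$, $\Theta$ refer to $M\to\infty$, with constants depending only on $(W,A)$. The hypotheses give $\alpha=\Theta(\varepsilon)$ and $N_0(\mathbf m)=\Theta(M)$. They also force $n\ge3$, since $N_0=0$ for $n=2$.

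Setting $m_{j_0}$ to zero, for a suitable $j_0\in\{2,3\}$, loses at most half of $N_0(\mathbf m)$. Doing the same for all nodes with $\theta_j<\theta_0$ loses at most another quarter, for a small $\theta_0(W,A)>0$. Call the remaining nodes *active*; node 1 is one of them.

Let $a=e^{-A}/10$. Fix a smooth non-decreasing $\psi$ equal to $0$ on $(-\infty,a]$, to $\frac12$ on $[2a,3a]$, and to $1$ on $[4a,\infty)$. Then take $\eta>0$ sufficiently small in terms of $(\theta_0,A,\psi)$, and an integer $\ell_*\ge4$ with $3\cdot8^{-\ell_*}\le\eta$.

The marks are $u_{j,s}\in\mathbb C\cong\mathbb R^2$, for active $j$ and $2\le s\le m_j$. The clocks form $\ell_*$ real blocks $\mathbf c_\ell=(c_{\ell,s})_{s=2}^M$, with $\ell$ read modulo $\ell_*$. Let

$$F=\frac\beta{2\alpha M}\big(v^2+\|\mathbf c\|^2\big)+\frac12\|\mathbf u\|^2.$$

For large $M$, this function is $\mu$-strongly convex and $1$-smooth, with $\mathbf x^*=\mathbf 0$.

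**Sample terms.** Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\operatorname{sat}(z)=z\chi(|z|^2)$. For $\ell\ge1$, let $r_\ell$ be a smooth $[0,1]$-valued function, supported in $[1+2\eta,200]$ and equal to $1$ on $[1+3\eta,100]$, with $|r_\ell''|\lesssim\eta^{-2}$. Define $r_0$ likewise, with the intervals $[\frac14,200]$ and $[\frac12,100]$.

For active $j$, $s\ge2$, and $v>0$, put $\gamma_j(v)=\theta_jv\,e^{\mathrm i(\ln v)/\theta_j}$ and

$$\phi_{j,s}=\theta_jv\Big\langle\gamma_j(v),\operatorname{sat}\frac{u_{j,s}}{\theta_jv}\Big\rangle+\mathbb 1_{j=1}\,\eta^2\sum_{\ell\ge0}64^\ell\,r_\ell(8^{-\ell}v)\operatorname{sat}(8^{-\ell}c_{\ell,s}).$$

In all other cases, let $\phi_{j,s}=0$.

**Walls.** For one clock block $\mathbf c$, define

$$\rho(\mathbf c)=\frac1M\sum_s\psi\Big(\frac{c_s}\varsigma\Big),\qquad\varsigma=\frac{\alpha\eta^2}n,\qquad w=v-1-\eta-56\rho,\qquad\widehat w=\frac w{\|\nabla w\|}.$$

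Let $\mathcal S$ be the soft threshold

$$\mathcal S(\mathbf u)_{j,s}=u_{j,s}\big(1-400\alpha\theta_j\vartheta_j/|u_{j,s}|\big)_+.$$

Choose sets $\mathcal Q_j$ of $\lceil n/2\rceil$ nodes $i$ with $\max_t|K_t(i,j)|\le\vartheta_j$. Let the diagonal matrix $Q_i$ multiply the marks of node $j$ by $1$ if $i\notin\mathcal Q_j$, and by $-\lfloor n/2\rfloor/\lceil n/2\rceil$ otherwise. Then $\sum_iQ_i=0$. Define $H_i(0,\mathbf 0)=0$ and

$$H_i(y,\mathbf e)=\frac{y\,\langle\mathbf e,Q_i\mathbf e\rangle}{\|(y,\mathbf e)\|}\,\chi\Big(\frac{\|(y,\mathbf e)\|^2}\varepsilon\Big),$$

$$h_i=-\sum_{\ell\ge0}64^\ell H_i\big(\widehat w(8^{-\ell}v,8^{-\ell}\mathbf c_\ell),\,\mathcal S(8^{-\ell}\mathbf u)\big).$$

We call the $\ell$-th term *wall $\ell$*. Its *position* is $8^\ell\big(1+\eta+56\rho(8^{-\ell}\overline{\mathbf c}_\ell)\big)$. Finally, let

$$f_{i,s}=\Psi_i-\phi_{i,s},\qquad\Psi_i=F+h_i+\frac1{m_i}\sum_{s'}\phi_{i,s'}.$$

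Then $f_i=F+h_i$, and the global objective is $F$.

**Lemma 5.** *For large $M$, every $f_{i,s}$ is $L_0$-smooth, with $L_0$ universal.*

*Proof.* The first term of $\phi_{j,s}$ has size at most $C(\theta_jv)^2$, and each derivative costs a factor $C/(\theta_jv)$. Its Hessian is thus bounded, and its gradient vanishes as $v\downarrow0$. The second term has boundedly many nonzero summands at each point, each with universally bounded Hessian.

An average $\frac1M\sum_s\varphi(c_s/\varsigma)$ with $\varphi\in\{\psi,(\psi')^2\}$ has partial derivatives $O(\varepsilon)$, and gradient and Hessian of norm $O(1)$. Moreover,

$$\|\nabla w\|^2=1+\frac{56^2}{M\varsigma^2}\cdot\frac1M\sum_s\psi'(c_s/\varsigma)^2,\qquad M\varsigma^2=\Theta(1).$$

On the support of a wall, we therefore have

$$w=O(\sqrt\varepsilon),\qquad\nabla\widehat w=\frac{\nabla w}{\|\nabla w\|}+O(\sqrt\varepsilon),\qquad\nabla^2\widehat w=O(1),\qquad\partial_{c_s}\widehat w=O(\varepsilon).\tag{4}$$

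The function $H_i$ is a bounded cubic form divided by the norm, times a radial cutoff. Its gradient is universally Lipschitz and has norm at most $C\min\{\|\mathbf e\|,\sqrt\varepsilon\}$. It depends on $\mathbf e$ only through the squared moduli of the entries. Hence $\nabla_{\mathbf u}[H_i(y,\mathcal S(\mathbf u))]=(\nabla_{\mathbf e}H_i)(y,\mathcal S(\mathbf u))$, where $\mathcal S$ is $1$-Lipschitz. By (4), each wall is $(C+o(1))$-smooth. Wall $\ell$ is supported in $1\le8^{-\ell}v\le58$, so at most two walls overlap. □

The same formulas show that a wall has zero derivative in a mark below its threshold, and in a clock at which $\psi'$ vanishes.

### C. Proof of Proposition 1

**Initialization.** Let $D=\lceil\ln^2M\rceil$ and $D'=\lceil M^{1/4}\rceil$. Start with all coordinates zero, except $v_{j_0}^0=n(1+2\eta)$. Condition on the event, of positive probability, that every active node draws index 1 at all times $k<D$. During these steps, marks and clocks stay $O(D\varepsilon^3)$, so $\nabla h_i=\mathbf 0$. By (2), $v_i^D=1+2\eta+o(1)$ for all $i$. The table points with $s\ge2$ at active nodes are still $\mathbf 0$.

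**Sampling events.** A *window* $I$ is an interval of at most $M$ times $k\ge D$. A *failure* occurs when a window violates one of the following conditions.

- **(E1)** At each active node $j$, no index is drawn three times within $D$ steps, or more than $D$ times in $I$. The number of distinct indices drawn is within $M^{2/3}$ of $m_j(1-e^{-|I|/m_j})$.
- **(E2)** Each martingale difference sequence used below, divided by its stated bound, has sum at most $D\sqrt{|I|}$ in modulus.

The $O(M)$ sequences in (E2) are the coordinates of $\overline{\boldsymbol\zeta}$ in (7), the centered indicators in Step 2, and $\langle\nabla w,\overline{\boldsymbol\zeta}\rangle$ for the two current walls in Step 4. We replace a term by zero whenever, given the past, it could exceed its bound. The induction below shows that this does not happen before a failure.

Divide the times $k\ge D$ into blocks of $M$ steps. Apply union bounds and the Azuma and bounded-differences inequalities. Given the history before block $b-1$, a failure in block $b$ has probability $o(1)\le\frac14$. The probability $p_b$ of no failure through block $b$ thus satisfies $p_b\ge p_{b-1}-p_{b-2}/4$, with $p_{-1}=p_0=1$. By induction, $p_b\ge p_{b-1}/2\ge2^{-b}$.

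**The claim.** Let $k_\ell$ be the first time $k\ge D$ with $\overline v^k\ge8^\ell$, and call $[k_\ell,k_{\ell+1}]$ *stage $\ell$*. Write $\sigma=(k-k_\ell)/M$. We claim that, until the first failure,

$$\big|8^{-\ell}\overline v^k-1-56(1-e^{-\sigma})\big|\le C\eta\quad\text{in stage }\ell,\tag{5}$$

$$r_\ell(8^{-\ell}v_1^k)=1\quad\text{for }k_\ell+3\eta M\le k\le k_{\ell+2}.\tag{6}$$

Since $\frac18<\ln\frac87<\frac17$, (5) implies that each stage lasts between $M/8$ and $M/7$ steps. Then $\overline v\ge\frac128^{7(b-1)}$ throughout block $b$, with conditional probability at least $2^{-b}$. This gives $E_k\to\infty$.

We prove (5), (6), and Steps 1–4 together, by induction on $k$. Each step uses only earlier times, or preceding steps at the same time. We assume that past marks and clocks are entrywise $O(\varepsilon)$, and that $\|\mathcal S(\mathbf u_i)\|=O(\varepsilon)$ whenever a wall acts. Steps 1 and 3, with (8), recover these bounds with explicit leading terms, so the constants do not grow.

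When discussing wall $\ell$, we divide all vectors by $8^\ell$. Other estimates are in the units of the current stage. By (5), only walls $\ell-1$ and $\ell$ can act in stage $\ell$.

**The recursion.** Let $\iota$ be a mark or clock coordinate, and let $\phi_{j,s}$ be the sample term that depends on it. Along the trajectory, $\operatorname{sat}$ acts as the identity, so $\partial_\iota\phi_{j,s}$ is a function $\gamma_\iota(v)$ of $v$ alone. Let $\tau_\iota^k$ be its value at $\mathbf z_{j,s}^k$. The *kick* $\Delta\tau_\iota^k=\tau_\iota^{k+1}-\tau_\iota^k$ vanishes unless $s_j^k=s$. The estimator is

$$g_{i,\iota}^k=\partial_\iota(F+h_i)(\mathbf x_i^k)-\mathbb 1_{i=j}\Big(\Delta\tau_\iota^k+\frac{\tau_\iota^k-\gamma_\iota(v_j^k)}{m_j}\Big)+\zeta_{i,\iota}^k,\tag{7}$$

where

$$\zeta_{i,\iota}^k=\frac1{m_i}\sum_{s'}\partial_\iota\Psi_i(\mathbf z_{i,s'}^k)-\partial_\iota\Psi_i(\mathbf z^k_{i,s_i^k})$$

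is a martingale difference. For the coordinate $v$, (7) holds without the middle term, with $\zeta$ the whole sampling noise.

The first and last terms of (7) are $O(\varepsilon)$ for $v$ and for marks, and $O(\varepsilon^2)$ for clocks. Hence (2) gives $\widetilde v_i^k=O(\varepsilon^2)$ and

$$\widetilde x_{i,\iota}^k=\alpha\sum_{t\le D}K_t(i,j)\Delta\tau_\iota^{k-t}+\begin{cases}O(\varepsilon^2)&\text{for marks,}\\O(\varepsilon^3)&\text{for clocks.}\end{cases}\tag{8}$$

The absolute values of the entries of $\widetilde{\mathbf c}_i$ thus sum to $O(\varepsilon)$, and

$$w(\mathbf x_i)=w(\overline{\mathbf x})+O(\varepsilon^2),\qquad\nabla w(\mathbf x_i)=\nabla w(\overline{\mathbf x})+O(\varepsilon).\tag{9}$$

**Step 1: the walls push forward.** Consider a current wall in whose units $\overline v^k\le59$; otherwise it does not act. By (5), all past values for a mark satisfy $|\tau_\iota|\le60\theta_j$. By (7),

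$$\overline u_\iota^{k+1}=(1-\alpha)\overline u_\iota^k+\frac\alpha n\Delta\tau_\iota^k-\alpha\overline\zeta_\iota^k-\frac\alpha n\sum_i\partial_\iota h_i(\mathbf x_i^k)+O(\varepsilon^3).$$

Unroll this recursion. Summation by parts bounds the total effect of the kicks by $120\alpha\theta_j/n$. For the other terms, times more than $M$ steps ago are negligible. Summation by parts and (E2) bound the noise by $O(D\varepsilon^{3/2})$. By induction, the wall terms occur only within $D$ steps after a draw of $s$, so they total $O(D^2\varepsilon^2)$. The remainders total $O(\varepsilon^2)$. Therefore

$$|\overline u_\iota^k|\le120\alpha\theta_j\vartheta_j+o(\varepsilon).\tag{10}$$

By (E1), the sum in (8) contains at most two kicks, each of size at most $120\theta_j$. So $|u_{i,\iota}^k|$ is below the threshold if $i\in\mathcal Q_j$, or if $s$ was not drawn in the last $D$ steps.

Thus $\mathbf e_i\triangleq\mathcal S(\mathbf u_i)$ satisfies $\langle\mathbf e_i,Q_i\mathbf e_i\rangle=\|\mathbf e_i\|^2$ and $\|\mathbf e_i\|\le120\alpha\sum_{j,t}|K_t(i,j)|$. Where $\chi=1$, we have

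$$\partial_yH_i(y,\mathbf e_i)=\frac{\|\mathbf e_i\|^4}{(y^2+\|\mathbf e_i\|^2)^{3/2}}\ge\|\mathbf e_i\|-|y|.$$

The derivative of the cutoff contributes only $O(\varepsilon^{3/2})$. By (9), the force $\pi_i\triangleq\partial_yH_i(\widehat w(\mathbf x_i),\mathbf e_i)$ therefore satisfies

$$-o(\varepsilon)\le\pi_i\le O(\varepsilon),\qquad\pi_i\ge\|\mathbf e_i\|-o(\varepsilon)\ \text{ if }w(\overline{\mathbf x})=o(\varepsilon).\tag{11}$$

**Step 2: the marks are large.** At any time, at least a fraction $1/110$ of the indices at an active node $j$ would give a kick of size at least $\theta_j\overline v/20$ to their mark.

If $k-D\le m_j/50$, the undrawn indices do so, since they have $\tau_\iota=0$. Otherwise, take the indices last drawn between $m_j/100$ and $m_j/50$ steps ago. Their fraction is $e^{-1/100}-e^{-1/50}+o(1)>1/110$. During a stage, the curve in (5) has logarithmic derivative in $[6,56]$. For $\eta\ll\theta_0$, the phase of $\gamma_j$ has thus advanced by an angle in $[0.055,1.2]$, which suffices.

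Call a draw *strong* if it gives such a kick and its index is not drawn at another time within $D$ steps. A draw repeats one of the preceding $D$ draws with conditional probability at most $D/m_j$. By (E2), a window of length $D'$, trimmed by $D$ at both ends, contains at least $D'/120$ strong draws at each active node.

Let $I$ be a window of length $D'$ in which $1\le\overline v\le59$, in the units of a wall. Suppose that the draw at node $j$ at time $k-t\in I$ is strong, and that $|K_t(i,j)|\ge C_0\vartheta_j$. This forces $t=O(1)$. By (8) and (10), the corresponding entry of $\mathbf e_i^k$ has modulus at least

$$\alpha\theta_j\big(|K_t(i,j)|/20-521\vartheta_j\big)\ge\alpha\theta_j|K_t(i,j)|/40.$$

Distinct pairs $(j,t)$ give distinct entries. Average over $k$ and use convexity of the Euclidean norm, with entries indexed by $(j,t)$. For $C_1$ large enough, this gives

$$\frac1{D'}\sum_{k\in I}\frac\alpha n\sum_i\|\mathbf e_i^k\|\ge\frac{\alpha^2N_0(\mathbf m)}{4\cdot40\cdot120\,M}\ge\frac{200\beta}M.\tag{12}$$

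**Step 3: the clocks count draws.** Work in the units of wall $\ell$, for $k_\ell\le k\le k_{\ell+\ell_*}$. Put $X_s=\overline c_{\ell,s}/\varsigma$, $\widehat\tau_s=\tau_\iota/\eta^2$, and $\widehat\gamma=\gamma_\iota(v_1)/\eta^2$. The last two lie in $[0,1]$. By (7),

$$X_s^{k+1}=\Big(1-\frac\beta M\Big)X_s^k+\Delta\widehat\tau_s^k+\frac{\widehat\tau_s^k-\widehat\gamma^k}M+\text{wall term}+\text{noise}.$$

By (E2), the noise sums to $o(1)$ over every subinterval. The wall term is $O(\varepsilon^2)$, and the times within $D$ steps after a draw of $s$ contribute $o(1)$ in total. At other times it vanishes, unless $X_s$ is within $o(1)$ of $[a,2a]\cup[3a,4a]$.

At time $k_\ell$ we have $|X_s|,\widehat\tau_s\le\eta$. This is clear at the first use of a block. For later uses, note that $Y=X_s-\widehat\tau_s$ has drift

$$-\big(\beta Y+(\beta-1)\widehat\tau_s+\widehat\gamma\big)/M.$$

When $|Y|>\frac32$, this drift points toward zero and $X_s$ is far from $[a,4a]$. Hence $|X_s|\le3$ until $k_{\ell+\ell_*}$, when the units change by the factor $8^{\ell_*}\ge3/\eta$.

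Now let $k\le k_{\ell+2}$, so that $\sigma\le\frac13$. Call $s$ *early* if it is drawn in $[k_\ell,k_\ell+3\eta M)$. Before its first draw since $k_\ell$, any index satisfies $-\eta-\frac13-o(1)\le X_s\le2\eta<a/2$. If $s$ is not early, then by (6) this draw raises $X_s$ by at least $1-\eta$. Afterwards $\widehat\tau_s=\widehat\gamma=1$, so $X_s>e^{-A}/2=5a$.

Thus, for indices that are not early, $\psi'(X_s)=0$, and $\psi(X_s)$ indicates whether $s$ has been drawn. By (E1),

$$|\rho^k-(1-e^{-\sigma})|\le3\eta+o(1).\tag{13}$$

We also need an increment bound. If $k_\ell+3\eta M\le k'<k\le k_{\ell+2}$ and $d=(k-k')/M\ge3\eta$, then

$$\rho^k-\rho^{k'}\ge d/5.\tag{14}$$

Indeed, first draws add at least $e^{-1/3}d-o(1)$, so it suffices to show that early indices subtract at most $d/2+o(1)$. This is immediate if $d\ge6\eta$. If $d<6\eta$, note that the kicks are non-negative by (6). In the interior of $[2a,3a]$, the downward drift is at most $(1+A)/M$ per step. For $6\eta(1+A)<a/2$, no $X_s$ can cross this interval downward. Each early index then loses at most $\frac12$, for a total of $3\eta/2+o(1)$.

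**Step 4: $\overline v$ stays ahead of the walls.** Consider wall $\ell$ for $k_\ell\le k\le k_{\ell+2}$, and put $w^k=w(\overline{\mathbf x}^k)$. Each step changes $w^k$ by $O(\varepsilon^2)$.

Suppose that $w^k=O(D'\varepsilon^2)$ throughout a window of length $D'$. Split each increment of $(\overline v,\overline{\mathbf c}_\ell)$ into the kick and a remainder of norm $O(\varepsilon^2)$. Apply the remainder first and expand $w$ to first order, with error $O(\varepsilon^4)$. The contributions to $w^{k+1}-w^k$ are as follows.

- The kick affects one clock and costs at most $56/M$.
- The term $\partial_vF$ costs at most $58\beta/M$.
- The clock drift $(-\beta X_s+\widehat\tau_s-\widehat\gamma)/M$ matters only for early indices. It costs at most $C\eta(1+A)\max\psi'/M\le1/M$.
- By (4), (9), (11), and $\|\nabla w\|\ge1$, wall $\ell$ adds at least $\frac\alpha n\sum_i\|\mathbf e_i^k\|-o(\varepsilon^2)$.
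- The other wall uses a different clock block, so it acts on $w$ only through $v$. Since $\partial_v\widehat w>0$, it costs $o(\varepsilon^2)$ by (11).
- The noise is a martingale difference of size $O(\varepsilon^2)$. By (E2), its sum is $o(D'\varepsilon^2)$.

By (12), $w$ increases over the window by at least $(200\beta-58\beta-57-o(1))D'/M>0$. Applying this to consecutive windows shows that, once $w^k\ge0$, it never falls below $-O(D'\varepsilon^2)$.

For $\ell=0$, we have $w^D>0$. For $\ell\ge1$, until $v_1$ first exceeds $1+2\eta$, we have $\widehat\gamma=0$ and all $X_s\le2\eta$. So $\rho=0$ up to that time, and then $w>0$. We conclude that

$$\overline v^k\ge1+\eta+56\rho^k-o(1)\qquad\text{whenever }\rho^k>0\text{ or }\ell=0.\tag{15}$$

**Step 5: closing the induction.** When no wall is within $O(\sqrt\varepsilon)$ of $\overline v$, its drift is $-\beta\overline v/M$. By (E2), it then rises by at most $o(1)$, and it strictly decreases over any $D'$ such steps.

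Use the units of stage $\ell\ge1$. Since $k_\ell$ is a first passage time, some wall is at $1+o(1)$ at that time. It must be wall $\ell-1$, because wall $\ell$ is at least at $1+\eta$ and older walls are below $58/64$. For $\sigma\ge3\eta$, applying (14) and (15) to wall $\ell-1$ gives

$$\overline v^k\ge1+7\sigma/5-o(1)\ge1+4\eta.$$

This proves (6) during stage $\ell$. During stage $\ell+1$, and for $\ell=0$, (6) follows from (5).

By (13), wall $\ell$ is within $C\eta$ of $1+56(1-e^{-\sigma})$. Wall $\ell-1$ lies between $1-C\eta$ and $1+7(1-e^{-\sigma})+C\eta$. Since $\overline v$ rises by only $o(1)$ away from the walls, the upper bound in (5) follows.

The lower bound in (5) follows from (15) for wall $\ell$ if $\rho^k>0$ or $\ell=0$. Otherwise $\sigma\le C\eta$ by (13), and (15) for wall $\ell-1$ suffices. The constant obtained in (5) is universal and independent of the one assumed at earlier times. This closes the induction. □

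## VI. Examples

We now prove Corollary 1. It suffices to show that $\Lambda_1\lesssim\Lambda_0$ and to evaluate $\Lambda_1$. In cases (b)–(d), we may assume that $n$ exceeds a universal constant, since otherwise $\Lambda_1\asymp M\asymp M/n^2$.

For symmetric $W$, the matrix $K_t$ acts on an eigenvector with eigenvalue $x\ne1$ by the multiplier $k_t(x)=tx^{t-1}-(t-1)x^{t-2}$, with $k_1=1$. Direct summation gives

$$\sum_tk_t(x)^2=\frac2{(1-x)(1+x)^3};$$

see also [11, Lemma 4]. This proves the resistance formula in remark (ii). We also have $k_t(x)\ge\frac14$ when $0\le1-x\le1/(2t)$.

*(a) Rapidly mixing networks.* We have $\sum_{i,t}|K_t(i,j)|\le\Gamma_1$, and hence $\vartheta_j\le2\Gamma_1/n$. By Cauchy–Schwarz, the discarded entries contribute to $N_1(\mathbf m)$ at most

$$\Big(\frac1n\sum_jm_j^2\,C_0\vartheta_j\Gamma_1\Big)^{1/2}\lesssim\Gamma_1\nu.$$

Also $\widehat m_j\le m_j+\nu$ and $N_1(\mathbf 1)\le\Gamma_1$. So, on every network,

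$$\Lambda_1\le N_0(\mathbf m)+C\Gamma_1\nu.$$

Since $\nu\le\overline m\,(M/\sum_im_i)^{1/2}$ and $\overline m\le2\Lambda_1$, the hypothesis makes the last term at most $\Lambda_1/2$. When $1/(1-\lambda)$ is polylogarithmic in $n$, the hypothesis only asks that the total data exceed the largest batch by a polylogarithmic factor.

*(b) Complete graph.* Here $K_1=-K_2=I-J$, all other $K_t$ vanish, and $\vartheta_j=1/n$. The diagonal entries are kept, so $N_0(\mathbf m)\gtrsim\overline m$. Conversely, $\Lambda_1\lesssim|\widehat{\mathbf m}|_1\le2\overline m$.

*(c) Ring and torus.* Let $d\in\{1,2\}$ be the dimension. On $\mathbb Z$, the $t$-step kernel is $p_t(x)=4^{-t}\binom{2t}{t+x}$, and on its support $p_{t-1}(x)/p_t(x)=(t^2-x^2)/(t^2-t/2)$. The product kernel on $\mathbb Z^d$ therefore satisfies

$$|(t+1)p_t(x)-tp_{t-1}(x)|\lesssim(1+\|x\|^2/t)\,p_t(x)\lesssim t^{-d/2}e^{-\|x\|^2/(Ct)}.$$

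Periodizing gives $\|K_t\|_1\lesssim1$ and $\vartheta_j\lesssim1/n$. Discarding small entries thus lowers $\sum_jK_t(i,j)^2$ by at most $C/n$.

A fraction $\gtrsim t^{-d/2}$ of the eigenvalues exceed $1-1/(2t)$. By transitivity, $\sum_jK_t(i,j)^2\ge t^{-d/2}/C-1/n$. Summing the kept entries over $t$ up to a small multiple of $n^{2/d}$ gives $N_0(\mathbf 1)^2\gtrsim n$ for $d=1$, and $N_0(\mathbf 1)^2\gtrsim\ln n$ for $d=2$. The matching upper bounds follow from $N_2(\mathbf 1)^2\asymp\frac1n\operatorname{tr}(I-W)^\dagger$, which has these orders.

*(d) Star.* Let $\mathbf 1_j$ denote a coordinate vector. The hub column of $K_t$ is the same as in (b), so $N_0$ and $N_1$ are both of order $1/n$ at $\mathbf 1_{\rm hub}$. For a leaf $j$,

$$K_t\mathbf 1_j=k_t(1-\tfrac1n)\Big(\mathbf 1_j-\frac{\mathbf 1_{\rm leaves}}{n-1}\Big),$$

up to entries of size at most $C/n$ when $t\le2$. The multiplier is bounded, is at least $\frac14$ for $t\le n/2$, and has sum of squares of order $n$. Hence $\vartheta_j\lesssim1/n$, and $N_0$ and $N_1$ are both of order $n^{-1/2}$ at $\mathbf 1_j$ and of order $\sqrt n$ at $\mathbf 1$.

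With one large batch, $\nu\le2M/n$. The other nodes then have $\widehat m_j\lesssim Mn^{-3/2}$, and together they add at most $CM/n$ to $\Lambda_1$. □

## VII. Conclusions

We have determined, up to universal constants and for large batches, where the big-data regime of **GT-SAGA** begins on a broad class of networks. Unbalanced data carries no penalty, but the quadratic dependence of the threshold on the condition number is unavoidable. The network enters through the disagreement created by the noise of each batch, so the threshold depends on where the data is stored. Matching bounds for small batches, and for slowly mixing networks beyond those treated here, remain open.
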